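# A Short Proof of Strong Convergence of the Shrinking Projection Method for Split Common Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Wu and Cheng (2014) on the shrinking projection method for a consistent split common fixed-point problem with two quasinonexpansive mappings in real Hilbert spaces. The proof estimates only one of the two residuals and makes no use of weak convergence. It keeps the step-size restriction $0<\gamma<1/\|A\|^2$, but needs only closedness at zero in place of demiclosedness, and only $\liminf_n\alpha_n<1$ for the averaging parameters $\alpha_n\in[0,1]$. The split feasibility problem is included as a special case.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

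$$\Phi=\{x\in C: Ax\in Q\}. \tag{1}$$

Byrne's CQ algorithm [2] solves it by iterating $P_C(I-\gamma A^*(I-P_Q)A)$.

A self-mapping $S$ of a Hilbert space is called *quasinonexpansive* if its set $\mathrm{Fix}(S)$ of fixed points is nonempty and $\|Sx-p\|\le\|x-p\|$ for every $x$ and every $p\in\mathrm{Fix}(S)$. For two such mappings $U:H_1\to H_1$ and $T:H_2\to H_2$, the split common fixed-point problem (SCFP), which goes back to Censor and Segal [3], asks for a point of

$$\Gamma=\{x\in\mathrm{Fix}(U): Ax\in\mathrm{Fix}(T)\}. \tag{2}$$

Moudafi [4] gave a weakly convergent method for this problem. Wu and Cheng [5] combined his step with the shrinking projection method of Takahashi, Takeuchi, and Kubota [6], obtaining algorithm (4) below. Their Theorem 3 gives strong convergence to the solution nearest to the starting point, provided that $\Gamma\neq\emptyset$, that $I-U$ and $I-T$ are demiclosed at zero, and that

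$$\{\alpha_n\}\subset(0,1),\qquad \liminf_{n\to\infty}\alpha_n(1-\alpha_n)>0,\qquad 0<\gamma<1/\lambda_{AA^*}.$$

Here $\lambda_{AA^*}$ is the spectral radius of $AA^*$. Their proof establishes asymptotic regularity, estimates the residuals of $T$ and $U$ separately, locates the weak cluster points, and then invokes a lemma that upgrades weak convergence to strong convergence.

It is known that weak cluster points can be avoided in shrinking projection methods. Kimura and Takahashi [7] first obtain a strong limit from Mosco convergence of the shrinking sets. Bauschke, Chen, and Wang [8] obtain it by a Cauchy argument, and they replace demiclosedness by closedness. A Cauchy argument is also used for an inertial split algorithm in [9]. The shortest route to the Wu–Cheng theorem that we know from earlier work is to apply [8, Theorem 1.3], verifying its hypotheses by the two residual estimates of [5] and the known closedness and convexity of $\Gamma$.

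In this paper we shorten that route by removing the residual estimate for $U$ and the preliminary facts about $\Gamma$. The step passes through three points, $h_n\mapsto w_n\mapsto y_n$. The shrinking sets force $h_n$ and $y_n$ to have the same limit, and the estimate for $T$ forces $w_n$ to share it. The residual of $U$ is then a multiple of $w_n-y_n$, so it needs no estimate of its own. Remark 4 gives the detailed comparison and credits the individual ideas, all of which have precedents.

## 2. Preliminaries

All limits are in norm. For a nonempty set $K$ in a real Hilbert space, $P_Ku$ denotes the point of $K$ nearest to $u$, when there is exactly one. If $K$ is closed and convex, then $P_K$ is everywhere defined and nonexpansive, and $\langle u-P_Ku,z-P_Ku\rangle\le0$ for $z\in K$. Expanding $\|z-u\|^2$ therefore gives

$$\|z-P_Ku\|^2\le\|z-u\|^2-\|P_Ku-u\|^2\qquad(z\in K). \tag{3}$$

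We call $I-S$ *closed at zero* if $x_n\to x$ and $(I-S)x_n\to0$ imply $Sx=x$. *Demiclosedness at zero* demands the same conclusion when $x_n$ converges only weakly to $x$, so it implies closedness at zero. Continuity of $S$ also implies closedness at zero.

Finally, $\|A^*\|=\|A\|$ and $\lambda_{AA^*}=\|A\|^2$.

## 3. Shrinking Projection Methods

**Theorem 1.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $U:H_1\to H_1$ and $T:H_2\to H_2$ be quasinonexpansive, with $I-U$ and $I-T$ closed at zero and $\Gamma\ne\emptyset$. Starting from any $u\in H_1$, put $C_1=H_1$, $h_1=u$, and*

$$\begin{aligned}
w_n&=h_n-\gamma A^*(I-T)Ah_n,\\
y_n&=\alpha_nw_n+(1-\alpha_n)Uw_n,\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|h_n-z\|\},\\
h_{n+1}&=P_{C_{n+1}}u.
\end{aligned}\tag{4}$$

*Assume that*

1. *$\{\alpha_n\}\subset[0,1]$ and $\liminf_{n\to\infty}\alpha_n<1$;*
2. *$\gamma>0$ and $\gamma\|A\|^2<1$.*

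*Then $\{h_n\}$ is well defined and converges strongly to $P_\Gamma u$.*

The hypotheses of [5, Theorem 3] imply these, since $1-\alpha_n\ge\alpha_n(1-\alpha_n)$. Thus Theorem 1 contains that theorem in full.

*Proof.* Let $p\in\Gamma$, and write $r_n=(I-T)Ah_n$ and $\delta=\gamma(1-\gamma\|A\|^2)>0$. Quasinonexpansiveness of $T$ gives $\|A(h_n-p)-r_n\|\le\|A(h_n-p)\|$, that is, $\|r_n\|^2\le2\langle h_n-p,A^*r_n\rangle$. The closed ball with center $p$ and radius $\|w_n-p\|$ contains $w_n$ and $Uw_n$, and hence $y_n$. Therefore

$$\|y_n-p\|^2\le\|w_n-p\|^2=\|h_n-p-\gamma A^*r_n\|^2\le\|h_n-p\|^2-\delta\|r_n\|^2. \tag{5}$$

The condition defining $C_{n+1}$ is affine in $z$ after squaring, and $p$ satisfies it by (5). By induction, every $C_n$ is a closed convex set containing $\Gamma$, so (4) is well defined.

For $m\ge n$ we have $h_m\in C_n$, so (3) gives

$$\|h_m-h_n\|^2\le\|h_m-u\|^2-\|h_n-u\|^2.$$

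Thus $\|h_n-u\|$ is nondecreasing. It is at most $\|p-u\|$, so it converges, and the same inequality shows that $\{h_n\}$ is Cauchy. Its limit $h$ lies in every $C_{n+1}$, which means that $\|y_n-h\|\le\|h_n-h\|$. Hence $y_n\to h$ as well.

Now (5) forces $r_n\to0$. Consequently,

$$w_n=h_n-\gamma A^*r_n\to h,\qquad (1-\alpha_n)(I-U)w_n=w_n-y_n\to0. \tag{6}$$

Closedness at zero, applied to $\{Ah_n\}$, gives $TAh=Ah$. Applied to $\{w_n\}$ along a subsequence on which $\alpha_n$ stays away from $1$, it gives $Uh=h$. So $h\in\Gamma$.

Finally, take $K=C_n$ and $z=p$ in (3) and let $n\to\infty$. This gives $\|p-h\|^2+\|h-u\|^2\le\|p-u\|^2$ for every $p\in\Gamma$, so $h$ is the unique point of $\Gamma$ nearest to $u$. $\square$

Specializing to projections recovers the result of [5] for the SFP, with the wider range of $\alpha_n$.

**Theorem 2.** *Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets with $\Phi\neq\emptyset$. Under conditions 1 and 2 of Theorem 1, algorithm (4) with $U=P_C$ and $T=P_Q$ converges strongly to $P_\Phi u$ for every $u\in H_1$.*

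*Proof.* The two projections are quasinonexpansive and continuous, with fixed-point sets $C$ and $Q$. Theorem 1 therefore applies with $\Gamma=\Phi$. $\square$

**Remark 3.** The choice $u=0$ gives the solution of least norm in both theorems. The strict inequality in condition 2 cannot be relaxed in Theorem 1. Take $H_1=H_2=\mathbb R$, $A=I$, $U=T=-I$, $\gamma=1$, and $\alpha_n=0$. Then $y_n=h_n=u$ for all $n$, whereas $\Gamma=\{0\}$.

**Remark 4.** The proof of Theorem 1 uses no outside result beyond the standard facts of Section 2. Compared with [5], it needs neither of that paper's two lemmas, no weak compactness, and no asymptotic regularity step. Compared with the route through [8] described in the introduction, it makes two further savings.

* *There is no second residual estimate.* In [5, (26)–(28)], the identity for the squared norm of a convex combination is used to extract the term $\alpha_n(1-\alpha_n)\|Uw_n-w_n\|^2$. The composition result [10, Corollary 10] likewise requires a strict estimate for both factors. Here (6) replaces that work. The estimate is not merely concealed, since Theorem 1 allows $\alpha_n\equiv0$, for which that term is identically zero.
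* *Nothing is needed in advance about the geometry of $\Gamma$.* The target set in [8] is assumed closed and convex, and [5] quotes these properties of fixed-point sets from the literature. Here the existence and uniqueness of $P_\Gamma u$ come out of the proof.

The saving over that route is modest compared with the saving over [5], and it comes from the arrangement of known tools. Inequality (5) is the standard estimate of [4, 5]. The Cauchy argument and the closedness hypothesis are taken from [8]. Placing the limit in every shrinking set, and the condition $\liminf_n\alpha_n<1$, follow [7]. Reading a residual off the averaging step is familiar from [6]. The principle that one strict factor can suffice in a composition appears, in an abstract form, in [11].
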